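# Tempering on Rough Energy Landscapes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard samplers for an energy landscape with ripples of wavelength $\epsilon$ either resolve the ripples, at a cost that diverges as $\epsilon\to0$, or step over them, at a cost exponential in the dimension $n$. We ask whether both losses can be avoided when the smooth and rough parts of the potential are not known separately. We prove that simulated and parallel tempering, built from random walk or Langevin moves, do not avoid them for any temperatures or step sizes. Neal's tempered transitions do, when heating and cooling use moves too short to equilibrate the large scales. Suppose the landscape is locally periodic and its cell satisfies a dimension free Poincaré inequality at and above the target temperature. Then $O(n^2)$ evaluations per transition recover the spectral gap of Random Walk Metropolis on the homogenized landscape, uniformly in small $\epsilon$. On a rough harmonic potential, the optimal cost of this method is of exact order $n^3$.

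**Keywords.** Markov Chain Monte Carlo, rough energy landscapes, tempered transitions, parallel tempering, homogenization, spectral gap

**AMS subject classifications.** 65C05, 65C40, 60J22

## 1. Introduction

We study the cost of drawing samples from a Boltzmann distribution
$$\mu(dx)\propto e^{-V(x)}dx,\qquad V:\mathbb R^n\to\mathbb R,\tag{1.1}$$
when $n$ is large and $V$ oscillates on a short scale. Our potentials are
$$V(x)=V_0(x)+V_1\big(x,\psi(x)/\epsilon\big),\tag{1.2}$$
where $V_0$ is confining and $V_1(x,\cdot)$ is a function on the *cell* $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. For $\psi(x)=x$, these are the periodic instances of the rough landscapes of Plecháč and Simpson [1]. A general map $\psi$ lets the direction and spacing of the ripples vary from place to place. Our test problem is a rotated form of their rough harmonic potential,
$$V(x)=\tfrac12|x|^2+\sum_{i=1}^n v_1\big((Ox)_i/\epsilon\big).\tag{1.3}$$
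Here $O$ is orthogonal, and $v_1$ is smooth, 1-periodic, nonconstant and of mean zero.

It is shown in [1] that a Metropolis method with an $\epsilon$-independent proposal keeps at least a fraction $e^{-3\operatorname{osc}V_1}$ of the spectral gap that it has on $V_0$. This covers Random Walk Metropolis (RWM), as well as the Modified MALA and the independence sampler introduced there. For (1.3), however, $\operatorname{osc}V_1$ is proportional to $n$. One can instead take steps that resolve the ripples, with RWM or the Metropolis Adjusted Langevin Algorithm (MALA), but then the cost diverges as $\epsilon\to0$.

This raises a question. *Is there an exact sampler, given only evaluations of $V$ and the order of magnitude of $\epsilon$, whose cost is polynomial in $n$ and independent of $\epsilon$?* The sampler is not told $V_0$, $V_1$ or $\psi$. It therefore cannot be set up to update one ripple at a time, or to switch off $V_1$ alone.

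The answer is yes, if the cell has no bottleneck. One heats the system with short steps, makes one long jump, and cools it with short steps. It is essential that the system does not reach equilibrium at the higher temperatures.

### 1.1. Earlier work

Sensitivity of Metropolis methods to fine scales is studied in [1, 2, 3] and surveyed in [4]. General purpose samplers have cost bounds polynomial in $n$ and in the product of a Hessian bound and a log-Sobolev constant; see [5], and [6] for recent progress. For (1.3) this product is of order $\epsilon^{-2}$. The derivative free dynamics of [7, 8] are designed to ignore rapid oscillations, and they approximate a smoothed distribution in place of $\mu$. We know of no earlier bound for (1.2) that is both polynomial in $n$ and uniform in $\epsilon$.

The algorithm that we analyze is an instance of Neal's tempered transitions [9]. Its validity rests on the path reversal identity that also underlies [10, 11]. Annealed paths are used to support large Metropolis moves in [12, 13, 14]. The closest of these in purpose is Neal's dragging method [12], where the user supplies a division into slow and fast variables. Here the two step sizes make that division implicitly. Our contribution is this tuning and its analysis.

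Simulated and parallel tempering mix rapidly on some multimodal targets [15, 16] and slowly on others [17, 18]. The obstructions in [17, 18] are first order phase transitions and modes that lose their weight when heated. Neal found simulated tempering and tempered transitions comparable on simple problems, and observed that either may be better on harder ones [9]. We are not aware of an earlier proof of an exponential separation between them.

### 1.2. Measures of cost and the class of landscapes.

As in [1], we measure a stationary chain with transition operator $\mathcal T$ by
$$\operatorname{Gap}(\mathcal T)=\inf_f\frac{\mathbb E|f(X_1)-f(X_0)|^2}{2\operatorname{Var}f(X_0)}.\tag{1.4}$$
Its *cost* is the number of evaluations of $V$ or $\nabla V$ per step, divided by the gap. Global robustness in the sense of [1] asks that the gap stay bounded away from zero as $\epsilon\to0$ at fixed $n$. We ask in addition that the cost in this limit be polynomial in $n$.

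Our benchmark is the homogenized potential (see [19]),
$$\bar V(x)=V_0(x)-\log\int_{\mathbb T^n}e^{-V_1(x,\theta)}d\theta .\tag{1.5}$$
Let $\bar G(\sigma)$ be the gap of RWM for $e^{-\bar V}$ with proposal $x+\sigma\xi$. Throughout, $\xi\sim N(0,I)$.

**Assumption 1.1.** The maps $V_0,V_1,\psi$ are $C^2$. There are $L,p,\kappa\ge1$ such that the following hold, with $B=Ln^p$.

- **(A1)** $|\nabla V_0(x)|\le B(1+|x|)^p$, $\ \|\nabla^2V_0(x)\|\le B(1+|x|)^{p-1}$, and $x\cdot\nabla V_0(x)\ge B^{-1}|x|^{p+1}-B$.
- **(A2)** $|V_1|\le Ln$, $\ |\nabla_\theta V_1|^2\le Ln$, $\ \|\nabla_\theta^2V_1\|\le L$, and $|\nabla_xV_1|\le B$. The Jacobian $D\psi$ is $B$-Lipschitz, and $\|D\psi\|,\|(D\psi)^{-1}\|\le L$.
- **(A3)** For all $x$ and $\lambda\in[0,1]$, the probability measure $\nu\propto e^{-\lambda V_1(x,\theta)}d\theta$ on the cell satisfies $\operatorname{Var}_\nu f\le\kappa\int|\nabla f|^2d\nu$.

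The harmonic and double well potentials of [1] satisfy (A1) with $p=1$ and $p=3$. Separable roughness $\sum_iv_1(x_i,\theta_i)$ of any fixed amplitude satisfies (A3) with $\kappa$ independent of $n$, by bounded perturbation on the circle and tensorization. So does the nonseparable roughness $\sum_{i,j}a_{ij}\cos2\pi(\theta_i-\theta_j)$, for symmetric $(a_{ij})$ with small absolute row sums [20].

Constants $c,C>0$ may change from line to line. They depend only on $L$ and $p$, and on $v_1$ in statements about (1.3).

### 1.3. Results on cost in the presence of roughness.

We establish the following.

1. On (1.3), RWM, MALA and Modified MALA have gap $O(n\epsilon^2+e^{-cn})$ at every step size. Simulated and parallel tempering with these moves do not remove the obstruction, whatever the temperatures (Theorem 2.1).
2. Under Assumption 1.1, tempered transitions with $O(\kappa^2n^2)$ evaluations of $V$ have a gap of at least $\bar G(\sigma)/16$. This holds for all $\epsilon$ below a polynomially small threshold (Theorem 3.1 and Corollary 3.2). No gradients are used, and $\bar V$ is not supplied.
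3. The order $n^2$ is sharp. On (1.3), the optimal cost of this method as $\epsilon\to0$ is of order $n^3$ (Theorem 3.7).

Section 2 proves the first result and Section 3 the other two. Section 4 discusses limitations and open problems. Two estimates on the cell are proved in the appendices.

## 2. Bounds for equilibrium tempering.

Let $V$ be given by (1.3), and let $\mu_\lambda\propto e^{-\lambda V}$ for $\lambda\in(0,1]$. A *Gaussian move at level $\lambda$* is a Metropolis–Hastings step for $\mu_\lambda$ with proposal
$$X^{\rm p}=x-\tfrac{\sigma^2}2b(x)+\sigma\xi,\qquad |b(x)|\le L\big(|x|+\sqrt n/\epsilon\big).\tag{2.1}$$
The step size $\sigma>0$ and the drift $b$ are otherwise arbitrary. They may depend on $n,\epsilon,\lambda$, and may be drawn at random independently of the state.

For suitable $L$, this class contains RWM, MALA and tamed MALA, together with the Modified MALA and the independence sampler based on $V_0$. It also contains Modified MALA based on the exact local entropy $V_\gamma=-\log(e^{-V}*N(0,\gamma I))$, which is proposed in [1]. Indeed, $(1+\gamma)\nabla V_\gamma(x)-x$ is an average of $\nabla(V-V_0)$.

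Fix levels $0<\lambda_1<\dots<\lambda_m=1$. *Simulated tempering* (ST) has state $(x,j)$ and invariant law $w_j\mu_{\lambda_j}(dx)$. A step combines one Gaussian move at level $\lambda_j$ with any updates of $j$ that preserve this law. *Parallel tempering* (PT) has invariant law $\bigotimes_j\mu_{\lambda_j}$. A step combines independent Gaussian moves of the $m$ replicas with any exchanges of replicas that preserve this law.

**Theorem 2.1.** *There is $\epsilon_0>0$, independent of $n$, such that for $\epsilon\le\epsilon_0$ and all choices of levels, weights and moves,*
$$\operatorname{Gap}(\mathcal T_{\rm ST})\le \frac{C}{w_m}\big(n\epsilon^2+e^{-cn}\big),\qquad \operatorname{Gap}(\mathcal T_{\rm PT})\le Cm\big(n\epsilon^2+e^{-cn}\big).\tag{2.2}$$

The case $m=1$ is that of a single untempered chain. A step of PT takes $m$ evaluations, so its cost is at least $c/(n\epsilon^2+e^{-cn})$ for every $m$. In ST, $w_m$ is the fraction of iterations that yield samples from $\mu$, so making it small is no remedy.

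*Proof.* The class (2.1) is invariant under rotations, so take $O=I$. We may assume that $n$ is large, since a gap never exceeds 2. For bounded 1-periodic $P$ and $\varphi\in W^{1,1}(\mathbb R)$, integration by parts gives
$$\Big|\int\varphi(t)P(t/\epsilon)\,dt-\int_0^1P\int\varphi\Big|\le2\epsilon\|P\|_\infty\int|\varphi'|.\tag{2.3}$$
Let $f(x)=\tanh(x_1)\chi(|x|^2/n)$, where $\chi$ equals 1 on $[0,2]$, vanishes on $[3,\infty)$ and is linear in between. Then $|f|\le1$ and $f$ is $C$-Lipschitz. By (2.3) and Chebyshev's inequality, $\mu(|x|^2>2n)\le C/n$. Hence $\operatorname{Var}_\mu f\ge c$.

We claim that every stationary Gaussian move, at every level, satisfies
$$\mathbb E_{\mu_\lambda}|f(X_1)-f(X_0)|^2\le C(n\epsilon^2+e^{-cn}).\tag{2.4}$$

*Hot levels.* Let $\lambda\le1/4$. By (2.3), $\mathbb E_{\mu_\lambda}e^{-x_1^2/24}\le\sqrt3/2+C\epsilon$. Since $e^{1/8}\sqrt3/2<1$, the Chernoff bound gives $\mu_\lambda(|x|^2\le3n)\le e^{-cn}$. The function $f$ vanishes off this set, and (2.4) follows.

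*Cold levels, long steps.* Let $\lambda>1/4$. By (2.3), there is $u>0$, depending only on $v_1$, with $\mathbb E_{\mu_\lambda}v_1(x_1/\epsilon)\le-3u$. By Hoeffding's inequality, the set $A=\{\sum_iv_1(x_i/\epsilon)\le-2un\}$ has $\mu_\lambda(A^c)\le e^{-cn}$.

Given $X_0$, the proposed coordinates are independent, and (2.3) bounds the conditional mean of each $v_1(X_i^{\rm p}/\epsilon)$ by $C\epsilon/\sigma$ in absolute value. This is at most $u$ if $\sigma\ge K\epsilon$, for a suitable constant $K$. Then $\mathbb P(X^{\rm p}\in A)\le e^{-cn}$. An acceptance implies $X^{\rm p}\in A$ or $X_1\notin A$. By stationarity, it has probability at most $2e^{-cn}$.

*Cold levels, short steps.* If $\lambda>1/4$ and $\sigma<K\epsilon$, then (2.1) gives $\mathbb E|X^{\rm p}-X_0|^2\le Cn\epsilon^2$. This completes the proof of (2.4).

For ST, insert $f(x)$ in (1.4). It is unchanged by updates of $j$, and its variance is at least $cw_m$. For PT, insert $\sum_jf(x^{(j)})$. It is unchanged by exchanges, its variance is at least $c$, and its increment is a sum of $m$ independent centered terms that obey (2.4). ∎

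## 3. Tempered transitions for rough landscapes.

### 3.1. The algorithm.

Choose a ladder $0=\lambda_0\le\lambda_1\le\dots\le\lambda_N=1$, numbers $\tau_1,\dots,\tau_N>0$, and a jump size $\sigma$. Let $P_k$ be the RWM kernel for $e^{-\lambda_kV}$ with the short proposal $x+\epsilon\tau_k\xi$. For a path $\mathbf x=(x_0,\dots,x_N)$, define the average energy
$$S(\mathbf x)=\sum_{k=1}^N(\lambda_k-\lambda_{k-1})V(x_{k-1}).\tag{3.1}$$
One transition from $x$ consists of four stages.

1. **Heat.** Set $x_N=x$, and draw $x_{k-1}\sim P_k(x_k,\cdot)$ for $k=N,\dots,1$.
2. **Jump.** Set $y_0=x_0+\sigma\xi$.
3. **Cool.** Draw $y_k\sim P_k(y_{k-1},\cdot)$ for $k=1,\dots,N$.
4. **Accept** $y_N$ with probability $1\wedge e^{S(\mathbf x)-S(\mathbf y)}$. Otherwise stay at $x$.

This takes $2N+1$ evaluations of $V$. We denote its transition operator by $\mathcal T_\epsilon$.

Write $\mathsf m(dx)=e^{-V(x)}dx$ and $\|f\|^2=\int f^2d\mathsf m$, and let $q$ be the density of the jump. The heating and cooling path measures are
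$$\mathsf H(d\mathbf x)=\mathsf m(dx_N)\prod_kP_k(x_k,dx_{k-1}),\qquad \mathsf C(d\mathbf x)=dx_0\prod_kP_k(x_{k-1},dx_k).$$
Applying detailed balance to $P_N,\dots,P_1$ in turn gives the reversal identity of [9, 10],
$$\mathsf H=e^{-S}\mathsf C.\tag{3.2}$$
Starting from $\mathsf m$, the accepted pairs of paths therefore have the measure
$$\mathsf Q(d\mathbf x,d\mathbf y)=q(x_0,y_0)\big(e^{S(\mathbf x)}\wedge e^{S(\mathbf y)}\big)\mathsf H(d\mathbf x)\mathsf H(d\mathbf y).\tag{3.3}$$
This is symmetric, so $\mathcal T_\epsilon$ is reversible for $\mu$. Its Dirichlet form with respect to $\mathsf m$ is $\mathcal E(f)=\frac12\int(f(x_N)-f(y_N))^2d\mathsf Q$.

### 3.2. Bounds uniform in the roughness.

Our main result uses an even $N$ and the parameters
$$\lambda_k=1\wedge(2k/N),\qquad\tau_k=n^{-1/2}.\tag{3.4}$$

**Theorem 3.1.** *Under Assumption 1.1 there is $C_\star=C_\star(L,p)$ with the following property. Let $\delta\in(0,\frac12]$ and $\eta,\sigma\in(0,1]$. If*
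$$N\ge C_\star\kappa^2n^2/\delta^2\quad\text{and}\quad\epsilon\le(\sigma\eta/N)^{C_\star},$$
*then the method with parameters (3.4) satisfies*
$$\operatorname{Gap}(\mathcal T_\epsilon)\ge\min\{(1-\delta)\bar G(\sigma),\tfrac18\}-\eta.\tag{3.5}$$

**Corollary 3.2.** *With $N$ of order $\kappa^2n^2$, the gap is at least $\bar G(\sigma)/16$ whenever $\epsilon\le(\sigma\bar G(\sigma)/2\kappa n)^C$. For (1.3), with $\sigma=n^{-1/2}$, the cost is at most $Cn^3$ for all $\epsilon\le(2n)^{-C}$.*

We make two remarks ahead of the proofs.

(i) It suffices to know $\epsilon$ within a constant factor, since that factor can be absorbed into $\psi$.

(ii) Some hypothesis on the cell is necessary, by a standard hidden well argument. Take $V_0=|x|^2/2$, $\psi(x)=x$ and $V_1=-2n\zeta(y)$, where $y=\frac1n\sum_i\cos2\pi(\theta_i-\theta_i^*)$ and $\zeta$ rises smoothly from 0 at $\frac14$ to 1 at $\frac12$. Then (A1) and (A2) hold. For small $\epsilon$, the set $\{y\ge\frac12\}$ has Gaussian measure at least $4^{-n}$, so $\mu(y<\frac14)\le(4/e^2)^n$. If $\theta^*$ is uniform, a given point has $y\ge\frac14$ with probability at most $e^{-n/32}$. An algorithm sees only $V_0$ until it meets such a point, so it needs exponentially many evaluations.

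We begin with the cell. Fix $x$, and set
$$U=V_1(x,\cdot),\quad \bar U=-\log\int e^{-U}d\theta,\quad\nu_\lambda\propto e^{-\lambda U},\quad J=D\psi(x).$$
Let $K_k$ be the RWM kernel on $\mathbb T^n$ for $\nu_{\lambda_k}$ with increments $\tau_kJ\xi$. Let $s$ be the average (3.1) with $U$ in place of $V$. Denote by $\mathsf H^\circ$ the law of a heating path on the cell started from $\nu_1$, and by $\mathsf C^\circ$ the law of a cooling path started from the uniform measure. As in (3.2),
$$\mathsf H^\circ=e^{\bar U-s}\mathsf C^\circ.\tag{3.6}$$

**Lemma 3.3.** *Each $K_k$ is a nonnegative operator on $L^2(\nu_{\lambda_k})$. If $\tau_k=n^{-1/2}$, its acceptance probability is everywhere at least some $a_0=a_0(L)>0$, and its gap is at least $g=c/(\kappa n)$.*

*Proof.* See Appendix A. ∎

**Lemma 3.4.** *Use (3.4) with $N\ge C\kappa^2n^2/\delta^2$. A heating path on the cell, started from any point $\theta_N$, satisfies*
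$$\mathbb E\big[1\wedge e^{s-\bar U}\big]\ge1-\delta/2.$$

*Proof.* The first $N/2$ steps are at level 1 and do not enter $s$. We show that they bring the law within $\delta/4$ of $\nu_1$ in total variation.

Let $\ell=\lceil32n/(a_0\delta)\rceil$. The number of acceptances in the first $\ell$ steps dominates a binomial variable with parameters $\ell$ and $a_0$. By Chebyshev's inequality, it is at least $n$ except with probability at most $\delta/8$.

Paths with $j$ acceptances contribute at most $\binom\ell j$ times the $j$-fold convolution of the proposal. For $j\ge n$, this convolution is a wrapped Gaussian with covariance at least $L^{-2}I$, and its density is at most $(1+L)^n$. Thus, apart from a mass of at most $\delta/8$, the law after $\ell$ steps is bounded by $2^\ell(1+L)^ne^{2Ln}\nu_1\le e^{C\ell}\nu_1$. By Lemma 3.3, another $C\ell/g$ steps suffice. The total is at most $C\kappa n^2/\delta\le N/2$.

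At the price of an error $\delta/4$, we may therefore start from $\theta_{N/2}\sim\nu_1$. Apply (3.6) to the ladder $\lambda_k=kh$, $k\le N/2$, where $h=2/N$. Pinsker's inequality gives
$$\mathbb E_{\mathsf H^\circ}\big[1\wedge e^{s-\bar U}\big]=1-\|\mathsf H^\circ-\mathsf C^\circ\|_{\rm TV}\ge1-\sqrt{\tfrac12\big(\mathbb E_{\mathsf C^\circ}s-\bar U\big)}.\tag{3.7}$$

By (A2) and (A3), $\operatorname{Var}_{\nu_\lambda}U\le M:=\kappa Ln$. Let $\rho_k$ be the law of $\theta_k$ under $\mathsf C^\circ$, and put $d_k=\|\rho_k/\nu_{kh}-1\|_{L^2(\nu_{kh})}$. Then $d_0=0$.

Our choice of $N$ ensures $Lnh\le g/2$. The ratio $\nu_{(k-1)h}/\nu_{kh}=e^{hU}/\nu_{kh}(e^{hU})$ is at most $e^{2Lnh}$, and its variance under $\nu_{kh}$ is at most $Ch^2M$. Lemma 3.3 and the triangle inequality give
$$d_k\le(1-g)\big(e^{Lnh}d_{k-1}+Ch\sqrt M\big)\le e^{-g/2}d_{k-1}+Ch\sqrt M .$$
Hence $d_k\le Ch\sqrt M/g$.

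Finally, $\bar U=\int_0^1\nu_\lambda(U)\,d\lambda$, and the integrand has derivative $-\operatorname{Var}_{\nu_\lambda}U$. Therefore
$$\mathbb E_{\mathsf C^\circ}s-\bar U\le h\sum_{k<N/2}|\rho_k(U)-\nu_{kh}(U)|+hM\le\sqrt M\max_kd_k+hM\le\frac{C\kappa^2n^2}N .$$
The square root in (3.7) is then at most $\delta/4$. ∎

We now return to $\mathbb R^n$, under the hypotheses of Theorem 3.1. Put
$$Z=N/(\sigma\eta),\qquad R=Z^{C_1},\qquad r=\epsilon^{2/3},$$
where $C_1=C_1(L,p)$ is large. The number $Z$ exceeds $n$ and $C_\star/\eta$. The symbol $\omega$ stands for nonnegative quantities bounded by $Z^C\epsilon^{1/3}$. Only finitely many such bounds occur, and we choose $C_\star$ last so that each is at most $Z^{-1}$.

**Lemma 3.5.** *We have $\mu(|x|>R)\le R^{-2}$. If $f$ vanishes on $\{|x|\le R\}$, then $\mathcal E(f)\ge\frac18\|f\|^2$.*

*Proof.* By (A1), the radial derivative of $V_0$ is at least 1 for $|x|\ge R/2$. Thus $V_0(x)\ge V_0(x/2)+R/2$ for $|x|>R$. This gives $\mu(|x|>R)\le2^ne^{2Ln-R/2}\le R^{-2}$.

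Start a transition at a point with $|x|>R$. There $|\nabla V_0(x)|\ge|x|^p/(2B)$. Let $e$ be the direction of this gradient, and consider three events:

- the jump has $\xi\cdot e\le-1/10$;
- the jump has $|\xi|\le10\sqrt n$;
- the $2N$ short proposals have total length at most $\sigma/100$.

The first has probability greater than $0.46$. By Markov's inequality, each of the others fails with probability at most $0.01$. When all three occur, Taylor's formula at $x$ gives, for all $j,k$,
$$V(x_j)-V(y_k)\ge\frac{\sigma|x|^p}{25B}-CBn|x|^{p-1}-2Ln\ge3 .$$
Hence $A=\{S(\mathbf x)-S(\mathbf y)\ge3\}$ has probability at least $2/5$, and on $A$ the proposal is accepted. It follows that $\int_Af(x_N)^2d\mathsf Q\ge\frac25\|f\|^2$.

The reverse of such a move is accepted with probability at most $e^{-3}$, so $\int_Af(y_N)^2d\mathsf Q\le e^{-3}\|f\|^2$. By the symmetry of $\mathsf Q$ and the inequality $(a-b)^2\ge\frac12a^2-b^2$,
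$$\mathcal E(f)\ge\int_A(f(x_N)-f(y_N))^2d\mathsf Q\ge(\tfrac15-e^{-3})\|f\|^2\ge\tfrac18\|f\|^2.\qquad∎$$

Tile $\mathbb R^n$ by cubes of side $r$. Let $\Omega$ be the union of those that meet $\{|x|\le3R\}$.

**Lemma 3.6.** *If $f$ vanishes outside $\{|x|\le2R\}$, then*
$$\mathcal E(f)\ge(1-\delta)\bar G(\sigma)\Big(\|f\|^2-\frac{(\int f\,d\mathsf m)^2}{\mathsf m(\Omega)}\Big)-\Big(\omega+\frac{Cn}{R^2}\Big)\|f\|^2 .$$

*Proof.* For $x\in\Omega$, define the frozen potential
$$V^x(z)=V_0(x)+V_1\Big(x,\frac{\psi(x)+D\psi(x)(z-x)}\epsilon\Big).$$
Since $r^2/\epsilon=\epsilon^{1/3}$, assumptions (A1) and (A2) give
$$|V(z)-V^x(z)|+|\bar V(z)-\bar V(x)|\le\omega\qquad\text{for }|z-x|\le\sqrt n\,r.\tag{3.8}$$
We draw two consequences.

First, run heating paths from $x$ for $V$ and for $V^x$ with the same random inputs. The proposals have total length at most $r$, except with probability at most $N\epsilon/r$. By (3.8), all acceptance decisions then agree, except with probability $\omega$. The phase of the frozen path is a heating path on the cell, and $\bar V(x)=V_0(x)+\bar U$. Lemma 3.4 therefore yields
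$$\mathbb E_x\Big[\big(1\wedge e^{S(\mathbf x)-\bar V(x)}\big)1_{|x_0-x|\le r}\Big]\ge1-\delta/2-\omega.\tag{3.9}$$

Second, let $\bar{\mathsf m}(dx)=e^{-\bar V(x)}dx$, and let $D\subset\Omega$ be the cube containing $x$. The function $V^x$ is periodic, with period cells of diameter at most $d=L\sqrt n\,\epsilon$. Over each period cell, $e^{-V^x}$ has average exactly $e^{-\bar V(x)}$. The period cells inside $D$ have total volume at least $(r-2d)^n$, and those meeting $D$ have total volume at most $(r+2d)^n$. With (3.8), this shows
$$|\mathsf m(D)/\bar{\mathsf m}(D)-1|\le\omega.\tag{3.10}$$

We now factor the acceptance rule, as is done for pseudo-marginal chains in [21]. With $x=x_N$ and $y=y_N$,
$$e^{S(\mathbf x)}\wedge e^{S(\mathbf y)}\ge\big(e^{\bar V(x)}\wedge e^{\bar V(y)}\big)\big(1\wedge e^{S(\mathbf x)-\bar V(x)}\big)\big(1\wedge e^{S(\mathbf y)-\bar V(y)}\big).$$
If $x,y\in\Omega$ and $x_0,y_0$ lie within $r$ of them, then $q(x_0,y_0)\ge(1-\omega)q(x,y)$. Put $\Gamma(x,y)=q(x,y)(e^{\bar V(x)}\wedge e^{\bar V(y)})$. From (3.3) and (3.9),
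$$\mathcal E(f)\ge\frac{1-\delta-\omega}2\iint_{\Omega^2}(f(x)-f(y))^2\,\Gamma(x,y)\,\mathsf m(dx)\mathsf m(dy).\tag{3.11}$$

The Dirichlet form $\bar{\mathcal E}$ of RWM for $\bar V$ is half the same integral, taken over $\mathbb R^n\times\mathbb R^n$ and with $\bar{\mathsf m}$ in place of $\mathsf m$. To compare the two, choose a measurable map $\Psi$ that sends each cube $D\subset\Omega$ into itself and carries the normalized restriction of $\bar{\mathsf m}$ to that of $\mathsf m$. Let $\bar f=f\circ\Psi$ on $\Omega$, and $\bar f=0$ elsewhere.

On a product of two such cubes, $\log\Gamma$ varies by at most $\omega$. Also, $\bar f$ vanishes outside $\{|x|\le2R+1\}$. Hence (3.10) and (3.11) give
$$\mathcal E(f)\ge(1-\delta-\omega)\Big(\bar{\mathcal E}(\bar f)-\mathbb P(\sigma|\xi|\ge R-1)\int\bar f^2d\bar{\mathsf m}\Big),$$
where the subtracted term bounds the contribution of pairs outside $\Omega^2$. That term is at most $CnR^{-2}\|f\|^2$. Using (3.10) again,
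$$\bar{\mathcal E}(\bar f)\ge\bar G(\sigma)\min_a\int_\Omega(\bar f-a)^2d\bar{\mathsf m}\ge(1-\omega)\bar G(\sigma)\min_a\int_\Omega(f-a)^2d\mathsf m .$$
Evaluating the last minimum completes the proof. ∎

**Proof of Theorem 3.1.** We join the two regions by IMS localization [22]. Choose nonnegative $(2/R)$-Lipschitz functions with $\chi_1^2+\chi_2^2=1$, such that $\chi_1=1$ for $|x|\le R$ and $\chi_1=0$ for $|x|\ge2R$. For any $f$,
$$\sum_i\big((\chi_if)(x)-(\chi_if)(y)\big)^2=(f(x)-f(y))^2+f(x)f(y)\sum_i(\chi_i(x)-\chi_i(y))^2 .$$
From every starting point, $\mathbb E|y_N-x_N|^2\le(\sigma\sqrt n+2N\epsilon)^2\le4n$. Consequently,
$$\mathcal E(f)\ge\mathcal E(\chi_1f)+\mathcal E(\chi_2f)-CnR^{-2}\|f\|^2 .$$
Suppose that $\int f\,d\mathsf m=0$. Then $\int\chi_1f\,d\mathsf m=\int(\chi_1-1)f\,d\mathsf m$. The Cauchy–Schwarz inequality and Lemma 3.5 give $(\int\chi_1f\,d\mathsf m)^2\le2R^{-2}\mathsf m(\Omega)\|f\|^2$.

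Apply Lemma 3.6 to $\chi_1f$ and Lemma 3.5 to $\chi_2f$. Since $\|\chi_1f\|^2+\|\chi_2f\|^2=\|f\|^2$, we obtain (3.5) with an error $\omega+CnR^{-2}\le\eta$. ∎

**Proof of Corollary 3.2.** Gaussian RWM is a nonnegative operator, by the argument in Appendix A, so $\bar G\le1$. Take $\delta=\frac12$ and $\eta=\bar G/16$. For (1.3), $\kappa\le C$ and $e^{-\bar V}$ is proportional to the standard Gaussian density. For that target, RWM with $\sigma=n^{-1/2}$ has gap at least $c/n$ by [23, Theorem 1]. ∎

### 3.3. Short ladders.

We next show that no other ladder or choice of step sizes improves the order of the cost.

**Theorem 3.7.** *Let $V$ be given by (1.3). For any $N$, any ladder, and any $\tau_1,\dots,\tau_N,\sigma>0$, all independent of $\epsilon$,*
$$\limsup_{\epsilon\to0}\operatorname{Gap}(\mathcal T_\epsilon)\le\frac Cn\exp\Big(-\frac{cn^2}{N+n}\Big).\tag{3.12}$$
*In particular, the limiting cost is at least $cn^3$.*

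*Proof.* Take $O=I$, so that $U(\theta)=\sum_iv_1(\theta_i)$ and $J=I$. Start from $X\sim\mu$, and let $z=\sigma\xi$ be the jump.

As $\epsilon\to0$, the variables $X$, $X/\epsilon\bmod1$, $z$ and $z/\epsilon\bmod1$ converge jointly to independent limits. Their laws are $N(0,I)$, $\nu_1$, $N(0,\sigma^2I)$ and the uniform law. The acceptance decisions of the short steps are almost surely continuous in the limiting inputs. Hence, jointly with these variables,
$$S(\mathbf x)-S(\mathbf y)\ \Longrightarrow\ \tfrac12|X|^2-\tfrac12|X+z|^2+s-s',$$
where $s$ and $s'$ come from paths with laws $\mathsf H^\circ$ and $\mathsf C^\circ$, independent of each other and of $(X,z)$. The squared displacements are uniformly integrable, since each displacement is at most the total length of the proposals.

By (3.6), the number $\beta=\mathbb E_{\mathsf C^\circ}e^{(\bar U-s)/2}$ also equals $\mathbb E_{\mathsf H^\circ}e^{(s-\bar U)/2}$. Using $1\wedge e^a\le e^{a/2}$ and integrating out $X$, we find
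$$\lim_{\epsilon\to0}\mathbb E|X_1-X_0|^2\le\beta^2\,\mathbb E\big[|z|^2e^{-|z|^2/8}\big]\le3\beta^2 .$$
The variances of the coordinates sum to $n$ in the limit. So (1.4) bounds the left side of (3.12) by $2\beta^2/n$.

It remains to estimate $\beta$. In $L^2(\mathbb T^n,d\theta)$, let $T_k=e^{-\lambda_kU/2}K_ke^{\lambda_kU/2}$. Writing out the expectation gives
$$\beta=\langle1,T_1\cdots T_N\sqrt{\nu_1}\rangle .$$
Define $u>0$ by $\nu_1(U)=-3un$, and let $\varphi$ be $-U$ truncated to the interval $[un,2un]$. Appendix B provides $t_0>0$, depending only on $v_1$, such that
$$\|e^{-t\varphi}T_ke^{t\varphi}\|_{2\to2}\le1+Ct^2,\qquad0\le t\le t_0,\tag{3.13}$$
for all values of $\lambda_k$ and $\tau_k$.

By Hoeffding's inequality, $\varphi=un$ outside a set of Lebesgue measure $e^{-cn}$, and $\varphi=2un$ outside a set of $\nu_1$-measure $e^{-cn}$. After decreasing $t_0$, we have $\|e^{t\varphi}\|_2^2\le2e^{2tun}$ and $\|e^{-t\varphi}\sqrt{\nu_1}\|_2^2\le2e^{-4tun}$. Inserting the weights between the operators yields
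$$\beta\le2\exp(-tun+CNt^2).$$
The choice $t=cn/(N+n)$, with $c$ small, proves (3.12).

The limiting cost is thus at least $cnN\exp(cn^2/(N+n))$. For $N\ge n$, this is at least $cn^3$ because $e^a\ge a$. For $N<n$, it is exponentially large. ∎

## 4. Discussion.

For landscapes with a well mixing cell, robustness to roughness need not cost an exponential factor in the dimension. On (1.3) with $\epsilon\le e^{-n}$ and $n$ large, tempered transitions cost $O(n^3)$, while parallel tempering with Gaussian moves costs at least $e^{cn}$.

The difference lies in the large scales. To reach equilibrium at level $\lambda$, a chain must carry $|x|^2/n$ from 1 to $1/\lambda$. It must do so through cold levels at which only steps on the scale of the ripples are accepted. A tempered transition never makes this journey. The smooth energy is nearly constant along each of its two paths, and the ripples are averaged out, so that $S$ is close to $\bar V$. Plecháč and Simpson suggested using the homogenized landscape and pointed to the expense of computing it [1]. Theorem 3.1 shows that the acceptance rule can estimate the potential (1.5) as the chain runs, without biasing the samples.

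Several questions remain. Theorem 3.7 concerns the method of Section 3.1, and is not a lower bound for all algorithms. Gradient based moves during heating and cooling may lower the exponent, and the optimal number of evaluations for (1.2) is open. We have not optimized the threshold on $\epsilon$, nor tested the method numerically. Finally, periodicity enters Lemma 3.6 only through (3.9) and (3.10). Proving these estimates for quasiperiodic or random roughness would extend the result to such landscapes.

## Appendix A. Details of the spectral gap on the cell

We prove Lemma 3.3. The positivity argument is from [24], and gap bounds of this type on $\mathbb R^n$ appear in [23]. Write $W=\lambda_kU$ and $\nu=\nu_{\lambda_k}$, and let $G$ be convolution with the wrapped proposal.

The operator $G$ is nonnegative on $L^2(d\theta)$, since its Fourier multipliers are positive. Accepted moves contribute
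$$\int_0^\infty\langle f1_{\nu>t},G(f1_{\nu>t})\rangle\,dt\ge0$$
to $\langle f,K_kf\rangle_\nu$. Rejections also contribute a nonnegative amount. Hence $K_k\ge0$.

Now let $\tau_k=n^{-1/2}$, and regard functions on the cell as periodic functions on $\mathbb R^n$. With $\phi$ the density of $J\xi/\sqrt n$, define
$$b(\theta,\theta')=\frac{\phi(\theta'-\theta)}{1+e^{W(\theta')-W(\theta)}},\qquad a(\theta)=\int b(\theta,\theta')\,d\theta'.$$
The kernel $b$ is bounded by the density of accepted Metropolis moves. With probability at least $\frac14$, both $\nabla W(\theta)\cdot J\xi\le0$ and $|\xi|^2\le2n$. On this event, the proposal raises $W$ by at most $L^3$. Thus $a\ge a_0:=\frac14(1+e^{L^3})^{-1}$.

For bounded $f$, set
$$\tilde f(\theta)=\frac1{a(\theta)}\int f(\theta')\,b\,d\theta',\qquad I(\theta)=\int(f(\theta')-f(\theta))^2\,b\,d\theta'.$$
Then $(f-\tilde f)^2\le I/a_0$. Differentiating in $\theta$ along a unit vector $e$ gives
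$$\partial_e\tilde f=\frac1a\int\big(f(\theta')-\tilde f(\theta)\big)(\partial_e\log b)\,b\,d\theta'.$$
At $\theta'=\theta+J\xi/\sqrt n$, we have $|\partial_e\log b|\le\sqrt n\,|\xi\cdot J^{-1}e|+\sqrt{Ln}$. Hence $\int(\partial_e\log b)^2b\,d\theta'\le Cn$. By the Cauchy–Schwarz inequality, and because the mean $\tilde f(\theta)$ minimizes the squared deviation, $|\nabla\tilde f|^2\le CnI$. Using (A3),
$$\operatorname{Var}_\nu f\le2\operatorname{Var}_\nu\tilde f+2\int(f-\tilde f)^2d\nu\le C\kappa n\int I\,d\nu .$$
The last integral is at most twice the Dirichlet form of $K_k$. Bounded functions are dense in $L^2(\nu)$, so the gap is at least $c/(\kappa n)$. ∎

## Appendix B. Details of the weighted operator bound

We prove (3.13) by the method of exponential weights [25, 26]. Drop the index $k$. The operator $T$ is self-adjoint, with $0\le T\le I$. It is the sum of a multiplication operator and an integral operator. The kernel of the latter is symmetric, nonnegative and bounded by the wrapped Gaussian kernel $G(\theta,\theta')$ of variance $\tau^2$.

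Let $E=\{U<-un\}$, which has Lebesgue measure at most $e^{-cn}$. The uniform measure on $\mathbb T^n$ satisfies a log-Sobolev inequality with a constant independent of $n$. By Gross's theorem [27], $G$ is therefore a contraction from $L^2$ to $L^{\varrho}$, where $\varrho=1+e^{c\tau^2}$. Hölder's inequality gives
$$\|1_EG\|_{2\to2}\le|E|^{1/2-1/\varrho}\le e^{-cn(\tau^2\wedge1)}.\tag{B.1}$$

For smooth $\rho$, Davies' estimate [25] states that $\|e^\rho Ge^{-\rho}\|_{2\to2}\le e^{\tau^2\|\nabla\rho\|_\infty^2/2}$. This norm is also at most $e^{\operatorname{osc}\rho}$. Hence, for $0<a\le1$,
$$\|e^{-2aU}Ge^{2aU}\|_{2\to2}\le e^{Can(\tau^2\wedge1)}.\tag{B.2}$$
Fix $a$ so small that the right sides of (B.1) and (B.2) have product at most 1.

Write $\Delta=\varphi(\theta)-\varphi(\theta')$. If $\Delta>0$, then $\theta\in E$ and $\Delta\le U(\theta')-U(\theta)$. So $Ge^{a\Delta}1_{\Delta>0}$ is bounded by the geometric mean of the kernels in (B.1) and (B.2). By the Cauchy–Schwarz inequality, its operator norm is at most 1. Adding its adjoint and $G$ shows that the kernel $Ge^{a|\Delta|}$ has norm at most 3.

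For $0\le t\le t_0:=a/2$, expanding $e^{-t\Delta}$ now gives
$$e^{-t\varphi}Te^{t\varphi}=T-tA+R_t,\qquad A^*=-A,\quad\|A\|_{2\to2}\le C,\quad\|R_t\|_{2\to2}\le Ct^2 .$$
For real $f$ we have $\langle f,Af\rangle=0$, and so
$$\begin{aligned}\|(T-tA)f\|_2^2&=\|Tf\|_2^2+2t\langle(I-T)f,Af\rangle+t^2\|Af\|_2^2\\&\le\|Tf\|_2^2+\|(I-T)f\|_2^2+2t^2\|Af\|_2^2\\&\le(1+Ct^2)\|f\|_2^2 .\end{aligned}$$
The last step uses $0\le T\le I$. This proves (3.13). ∎
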